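\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rs}{R^\star}
\newcommand{\hR}{\widehat R}
\newcommand{\hu}{\widehat u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

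\title{When Does Greedy Alignment Have Bounded Regret?\\ Exact Margin Conditions and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kang26a} proved that greedy online RLHF has bounded temperature-zero regret over a compact reward class, provided that every reward in the class has a uniform best-response margin. A connected class, such as a linear or neural model with weights in a box, meets this hypothesis only if all its members select the same responses. We replace it by exact conditions on the gap $\Delta(x)$ of the true reward alone. For compact response sets and atomless contexts, regret is bounded for every compact class containing the truth if and only if $1/\Delta$ is essentially bounded. It is bounded for every real-analytic class containing the truth if and only if $1/\Delta$ is integrable. The second result covers overparameterized networks with analytic activations, with no identifiability or eigenvalue assumption. For tilt $\eta$, slate size $K$ and a fixed reward envelope $B$, we also reduce the factor $e^{4K\eta B}$ in the earlier bound to $e^{2\eta B}$, and show that this is optimal for every $K$. Under the earlier hypotheses, we determine the minimax exponent of offline regret and show that reward fitting attains it.
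\end{abstract}

\section{Introduction}

In reinforcement learning from human feedback (RLHF), comparisons between responses are used to fit a reward, and a reference model is then reweighted toward responses with high fitted reward. The greedy online version collects each new comparison from the current reweighted model, with no exploration bonus. \citet{wu25} showed that greedy sampling has logarithmic regret for the Kullback--Leibler (KL) regularized objective.

\citet{kang26a} scored the fitted reward only by the response it ranks first, and proved that the resulting \emph{temperature-zero regret} is bounded online and exponentially small offline. Those theorems require a uniform margin for every reward that the learner might fit. As that paper shows, nearby rewards then select the same responses. So if the class is connected, all of its members select the same responses and there is nothing to learn. The paper notes that its own linear simulation falls outside the hypothesis. This raises a question: \emph{which property of the true reward decides whether greedy alignment has bounded regret, and how large is the bound?}

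\paragraph{Main contributions.}
Let $\Delta(x)$ be the gap between the best and the best strictly inferior response at context $x$, under the true reward. We keep the algorithm and the regret criterion of \citet{kang26a}.
\begin{itemize}[leftmargin=*]
\item \textbf{The exact condition for compact classes.} If $1/\Delta$ is bounded, so is the regret (Theorem~\ref{thm:compact}). Otherwise, for compact response sets and atomless contexts, there are compact classes on which one-step regret decays as slowly as one likes (Theorem~\ref{thm:necessity}).
\item \textbf{The exact condition for linear and analytic neural classes.} Here no uniform margin is needed, even for the truth. Regret is $O(1+\EE[1/\Delta(X)])$ (Theorem~\ref{thm:analytic}). If this expectation is infinite, bounded regret fails for a one-parameter class (Theorem~\ref{thm:necessity}).
\item \textbf{Sharp rates.} Our online bound is smaller than the earlier one whenever the latter applies, and its exponential dependence on the tilt is optimal (Proposition~\ref{prop:sharp}). Offline, we find the exact minimax exponent (Theorem~\ref{thm:offline}).
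\end{itemize}

\begin{table}[ht]
\centering\small
\caption{\textbf{Temperature-zero guarantees for greedy alignment.} The reward envelope $B$ is held fixed, $\gamma$ is the loss gap, and logarithms of covering numbers are omitted.}
\medskip
\begin{tabular}{lcc}
\toprule
& \citet{kang26a} & This work\\
\midrule
Bounded regret, compact classes & margin for all fitted rewards & $1/\Delta\in L^\infty$ (exact)\\
Bounded regret, analytic classes & margin for all fitted rewards & $1/\Delta\in L^1$ (exact)\\
Online bound, compact classes & $e^{4K\eta B}(\log K)^2/\gamma^2$ & $e^{2\eta B}/\gamma$\\
Offline exponent & at least of order $\gamma^2/(\log K)^2$ & Chernoff information (exact)\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} describes the procedure and Section~\ref{sec:results} states the results. Appendix~\ref{app:related} discusses earlier work, including the techniques we borrow. Appendix~\ref{app:proofs} contains the proofs.

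\section{Setup and greedy alignment}\label{sec:setup}

We use the model of \citet{kang26a}. Contexts in $\cX$ are i.i.d.\ with law $d_0$. Responses lie in a separable metric space $\cA$, and the reference policy $\pi_0(\cdot\mid x)$ has support $S_x$. A reward is a bounded measurable function on $\{(x,a):a\in S_x\}$. We write $\|\cdot\|_\infty$ for the supremum over this set, and $\|\cdot\|_2$ for the $L^2$ norm under $\mu(dx,da)=d_0(dx)\pi_0(da\mid x)$.

\subsection{Reward fitting and KL-regularized alignment}

Fix a slate size $K\ge2$ and a tilt $\eta\ge0$. A reward $R$ defines a choice law on each slate $\mathbf a=(a_1,\dots,a_K)$ and a policy:
\[
P_R(k\mid x,\mathbf a)=\frac{e^{R(x,a_k)}}{\sum_{j=1}^Ke^{R(x,a_j)}},
\qquad
\pi_R(da\mid x)\propto e^{\eta R(x,a)}\pi_0(da\mid x).
\]
Neither changes when a function of $x$ is added to $R$, so we take all rewards to be \emph{centered}: $\int R(x,a)\pi_0(da\mid x)=0$. The learner has a class $\cF$ that contains the true reward $\Rs$. From observations $(X_s,\mathbf A_s,Y_s)_{s\le t}$ it computes
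\[
\hR_t\in\argmin_{R\in\cF}\sum_{s=1}^t\ell_s(R),
\qquad \ell_s(R)=-\log P_R(Y_s\mid X_s,\mathbf A_s).
\]

\subsection{Online and offline data collection}

Greedy online RLHF starts from $\hR_0=0$. In round $t\ge1$ it sets $\pi_t=\pi_{\hR_{t-1}}$ and observes
\[
X_t\sim d_0,\qquad \mathbf A_t\sim\pi_t(\cdot\mid X_t)^{\otimes K},\qquad Y_t\sim P_{\Rs}(\cdot\mid X_t,\mathbf A_t).
\]
Offline RLHF uses slates drawn from $\pi_0$. Its fits are those of the case $\eta=0$, which all our results include. For $K=2$, exact online direct preference optimization over $\{\pi_R:R\in\cF\}$ reparameterizes the online procedure \citep[Appendix~C]{kang26a}, so the online results hold for it too.

\section{Temperature-zero regret under conditions on the truth}\label{sec:results}

\subsection{Temperature-zero regret and the gap}

Let $a_R(x)\in\argmax_{a\in S_x}R(x,a)$. As in \citet{kang26a}, we assume that maxima are attained and that tie-breaking depends only on the maximizing set. Fits and selectors are chosen measurably, jointly in the data and the context. Define
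\[
g(x,a)=\Rs(x,a_{\Rs}(x))-\Rs(x,a),\qquad
\cG(R)=\EE_{X\sim d_0}\,g(X,a_R(X)),\qquad
\Regret(T)=\sum_{t=0}^{T-1}\EE\,\cG(\hR_t).
\]
We write $\Regret(\infty)=\sup_T\Regret(T)$, and $\cG_{\Rs}$ when the truth must be displayed. The \emph{gap} of the truth is
\[
\Delta(x)=\inf\{g(x,a):a\in S_x,\ g(x,a)>0\}\in[0,\infty],
\]
with $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. Several responses may be optimal.

\subsection{Model classes}

We consider three conditions. The first two are the hypotheses of \citet{kang26a}.
\begin{enumerate}[label=(C\arabic*),leftmargin=2.6em]
\item\label{C1} \textbf{Compact class.} $\cF$ is compact under $\|\cdot\|_\infty$, and for each $R\in\cF$ the section $R(x,\cdot)$ is continuous on $S_x$ for almost every $x$.
\item\label{C2} \textbf{Class-wide margin.} For some $\Delta_{\min}>0$, every $R\in\cF$ satisfies $R(x,a_R(x))\ge R(x,a)+\Delta_{\min}$ for almost every $x$ and all $a\in S_x\setminus\{a_R(x)\}$.
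\item\label{C3} \textbf{Analytic class.} $\cF=\{R_\theta:\theta\in\Theta\}$ with $\Theta\subset\R^d$ compact and sections continuous as in \ref{C1}. The maps $\theta\mapsto R_\theta(x,a)$ extend holomorphically to one open set $\Omega\subset\mathbb C^d$ containing $\Theta$. The extensions are uniformly bounded and measurable in $(x,a)$.
\end{enumerate}
By Cauchy's estimates, \ref{C3} implies \ref{C1}. Condition \ref{C3} holds for linear models, and for networks with bounded inputs and weights built from tanh, sigmoid, softplus, GELU, SiLU and softmax attention (Appendix~\ref{app:examples}). The parameterization need not be injective, and its Fisher information may be singular. ReLU networks with bounded inputs and weights fall under \ref{C1}.

Let $\cN(\cF,r)$ be the covering number under $\|\cdot\|_\infty$, and put
\[
B=\sup_{R\in\cF}\|R\|_\infty,\qquad
D=\sup_{R\in\cF}\sup_x\sup_{a,b\in S_x}\big(R(x,a)-R(x,b)\big)\le2B .
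\]
Call a policy $\pi\ll\pi_0$ \emph{admissible} if $d\pi/d\pi_0\ge e^{-\eta D}$. Every $\pi_t$ is admissible. The excess loss of $R$ under $\pi$ is
\[
\cE_\pi(R)=\EE_{X\sim d_0,\ \mathbf A\sim\pi(\cdot\mid X)^{\otimes K}}
\KL\big(P_{\Rs}(\cdot\mid X,\mathbf A)\,\|\,P_R(\cdot\mid X,\mathbf A)\big),
\]
and the \emph{loss gap} of the truth is $\gamma=\inf\{\cE_{\pi_0}(R):R\in\cF,\ \cG(R)>0\}$. If this set is empty, every fit has zero regret. We leave that case aside.

\subsection{Bounded online regret for compact classes}

Comparing slate distributions coordinate by coordinate loses a factor $e^{\eta D}$ for each of the $K$ responses. The first lemma shows that this factor need only be paid once.

\begin{lemma}[Transfer of excess loss]\label{lem:transfer}
Assume \ref{C1} and let $\kappa=\min\{e^{K\eta D},\,4e^{(1+\eta)D}\}$. For every admissible $\pi$ and every $R\in\cF$,
\[
\cE_\pi(R)\ge\cE_{\pi_0}(R)/\kappa,
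\qquad
\tfrac18e^{-(1+\eta)D}\|R-\Rs\|_2^2\le\cE_\pi(R)\le\tfrac12\|R-\Rs\|_\infty^2 .
\]
\end{lemma}

\begin{lemma}[A margin at the truth gives a loss gap]\label{lem:gap}
Assume \ref{C1}. If $1/\Delta\in L^\infty(d_0)$, then $\gamma>0$.
\end{lemma}

\begin{theorem}[Bounded regret for compact classes]\label{thm:compact}
Assume \ref{C1} and $1/\Delta\in L^\infty(d_0)$, or more generally \ref{C1} and $\gamma>0$. Let $N=\cN(\cF,\gamma/(16\kappa))$. Then, for all $t\ge1$,
\[
\PP\big(\cG(\hR_t)>0\big)\le N\exp\Big(-\frac{\gamma t}{8(1+D)\kappa}\Big),
\qquad
\Regret(\infty)\le D\Big(1+\frac{8(1+D)\kappa}{\gamma}(1+\log N)\Big).
\]
\end{theorem}

This contains the main theorem of \citet{kang26a}, including its uniformity over truths. Under \ref{C1}--\ref{C2}, that paper constructs a number $\gamma_0>0$ with $\gamma\ge\gamma_0$ for every truth. Its regret bound is at least
\[
D\big(1+128(\log K+2B)^2\,e^{4K\eta B}\,\gamma_0^{-2}\log(2N')\big),
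\qquad N'=\cN(\cF,e^{-2K\eta B}\gamma_0/32)\ge N .
\]
Since $\gamma_0\le\gamma\le\log K+2B$ and $\kappa\le e^{2K\eta B}$, the bound of Theorem~\ref{thm:compact} is smaller for all parameter values. For fixed $D$, its factor $e^{\eta D}\log N$ cannot be improved.

\begin{proposition}[Optimal dependence on the tilt]\label{prop:sharp}
For each $D>0$ there are $c_D,C_D>0$ with the following property. For every sufficiently large $m$ there is an instance satisfying \ref{C1}--\ref{C3}, with $D=2B$ and $e^{m/8}\le|\cF|\le2^m$, such that for all $\eta\ge0$ and $K\ge2$, every truth has $\gamma\ge c_D$ and
\[
c_D\,m\,e^{\eta D}\le\max_{\Rs\in\cF}\Regret(\infty)\le C_D\,m\,e^{\eta D}.
\]
\end{proposition}

\subsection{Bounded online regret for analytic classes}

When $\Delta$ takes arbitrarily small values, $\gamma$ may vanish and the fit may never become exactly right. We then need a rate in the supremum norm, with no logarithmic loss in $t$. The parameters of an overparameterized model need not converge, so we work with the reward functions directly. Around the truth, these behave like a finite-dimensional space.

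\begin{lemma}[Local geometry of an analytic class]\label{lem:geometry}
Assume \ref{C3}. There are $C_0,m_0\ge1$, depending only on the class, $\Rs$ and $\mu$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\|R-\Rs\|_\infty\le C_0\|R-\Rs\|_2$ for all $R\in\cF$;
\item for all $r>0$ and $\eps\in(0,1]$, the set $\{R\in\cF:\|R-\Rs\|_\infty\le r\}$ splits into at most $(C_0/\eps)^{m_0}$ pieces of $\|\cdot\|_\infty$-diameter at most $\eps r$.
\end{enumerate}
Here one fixed null set of contexts has been deleted, as in Lemma~\ref{lem:null}.
\end{lemma}

\begin{lemma}[Uniform accuracy of the greedy fit]\label{lem:tail}
Assume \ref{C3}. There is a constant $C$, depending only on $C_0$, $m_0$ and $D$, such that with $\Lambda=C(1+\eta D)e^{\eta D}$,
\[
\PP\big(\|\hR_t-\Rs\|_\infty\ge r\big)\le e^{1-tr^2/\Lambda}\qquad(t\ge1,\ r>0).
\]
\end{lemma}

\begin{theorem}[Bounded regret without a uniform margin]\label{thm:analytic}
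Assume \ref{C3}, and let $\Lambda$ be as in Lemma~\ref{lem:tail}. For all $t,T\ge1$,
\[
\EE\,\cG(\hR_t)\le5\sqrt{\Lambda/t}\;\EE\,e^{-t\Delta(X)^2/(8\Lambda)},
\qquad
\Regret(T)\le D+26\,\EE\min\Big\{\frac{\Lambda}{\Delta(X)},\sqrt{\Lambda T}\Big\}.
\]
In particular, $\Regret(\infty)\le D+26\Lambda\,\EE[1/\Delta(X)]$.
\end{theorem}

The constant $\Lambda$ does not depend on $K$. By Proposition~\ref{prop:sharp}, its growth in $\eta$ is optimal up to the factor $1+\eta D$. If $d_0\{\Delta\le u\}=O(u^\alpha)$, the theorem gives regret $O(1)$ for $\alpha>1$, $O(\log T)$ for $\alpha=1$, and $O(T^{(1-\alpha)/2})$ for $\alpha<1$.

\subsection{Necessity of the margin conditions}

A \emph{linear class with interior truth} is a class $\{\Rs+\langle u,\phi\rangle:u\in U\}$, where $U\subset\R^d$ is a compact neighborhood of $0$. The feature map $\phi$ is bounded and centered, has continuous sections, and satisfies $\int\phi\phi^\top d\mu\succ0$. Such a class satisfies \ref{C3}.

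\begin{theorem}[Necessity]\label{thm:necessity}
Fix $d_0,\pi_0,K,\eta$ and a truth $\Rs$ with continuous sections. Suppose that every $S_x$ is compact.
\begin{enumerate}[label=(\alph*)]
\item Let $d_0$ be atomless and $1/\Delta\notin L^\infty(d_0)$. For every sequence $\omega_t\to0$, there is a class $\cF\ni\Rs$ satisfying \ref{C1} on which $\EE\,\cG(\hR_t)\ge\omega_t$ for all large $t$.
\item Let $1/\Delta\notin L^1(d_0)$. There is a one-dimensional linear class with interior truth on which $\Regret(\infty)=\infty$.
\end{enumerate}
\end{theorem}

Taking $\omega_t=1/t$ and combining with Theorems~\ref{thm:compact} and~\ref{thm:analytic} gives the characterization.

\begin{corollary}[Exact conditions for bounded regret]\label{cor:exact}
In the setting of Theorem~\ref{thm:necessity}, with $d_0$ atomless,
\begin{align*}
\Regret(\infty)<\infty\text{ for every }\cF\ni\Rs\text{ satisfying \ref{C1}}
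&\iff 1/\Delta\in L^\infty(d_0),\\
\Regret(\infty)<\infty\text{ for every }\cF\ni\Rs\text{ satisfying \ref{C3}}
&\iff 1/\Delta\in L^1(d_0).
\end{align*}
The second equivalence holds for arbitrary $d_0$.
\end{corollary}

A particular class can do better when nearly tied responses also have nearly equal features. For linear classes this effect can be described exactly.

\begin{proposition}[The criterion for a given linear class]\label{prop:linear}
Let $\cA$ be finite and let the true best response be almost surely unique. For a linear class with interior truth, $\Regret(\infty)<\infty$ if and only if $\EE J(X)<\infty$, where
\[
J(x)=\max_{a\in S_x\setminus\{a_{\Rs}(x)\}}\frac{|\phi(x,a)-\phi(x,a_{\Rs}(x))|^2}{g(x,a)},\qquad\max\emptyset=0 .
\]
\end{proposition}

\subsection{The optimal exponent in offline RLHF}

With $\eta=0$, Theorem~\ref{thm:compact} gives $\EE\,\cG(\hR_n)\le DNe^{-\gamma n/(8(1+D))}$ under a margin at the truth alone. Under the hypotheses of \citet{kang26a} we can identify the best exponent. The Chernoff information of one reference comparison is
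\[
\mathsf C(R,R')=\max_{0\le\lambda\le1}\Big(-\log\EE_{X\sim d_0,\,\mathbf A\sim\pi_0(\cdot\mid X)^{\otimes K}}
\sum_{k=1}^KP_R(k\mid X,\mathbf A)^{1-\lambda}P_{R'}(k\mid X,\mathbf A)^\lambda\Big).
\]
Let $\mathsf C_\cF$ be its infimum over pairs $R,R'\in\cF$ with $d_0\{a_R\ne a_{R'}\}>0$.

\begin{theorem}[Offline minimax exponent]\label{thm:offline}
Assume \ref{C1}--\ref{C2}, and that at least one such pair exists. Then offline RLHF satisfies
\[
\lim_{n\to\infty}-\frac1n\log\sup_{\Rs\in\cF}\EE_{\Rs}\,\cG_{\Rs}(\hR_n)=\mathsf C_\cF>0 .
\]
For any other rule that maps the offline log to a selector, the corresponding $\limsup$ is at most $\mathsf C_\cF$.
\end{theorem}

Thus $(1+o(1))\log(1/\eps)/\mathsf C_\cF$ comparisons are necessary and sufficient for worst-case regret $\eps$.

\section{Conclusion}

Whether greedy alignment is guaranteed bounded temperature-zero regret depends on the inverse gap of the true reward. It must be bounded if the learner may use any compact class, and integrable if the class is analytic. The other rewards in the class need no margin. We have kept two assumptions of \citet{kang26a}, realizability and exact fitting. The constants of Lemma~\ref{lem:geometry} are not explicit and may depend on the truth, and we have not optimized the online bounds in $D$.

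\subsection*{AI use statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Related works}\label{app:related}

\paragraph{Greedy preference learning.}
The model, the regret criterion, and the use of compactness to obtain a loss gap come from \citet{kang26a}. \citet{kang26b} extends that analysis to personalized rewards, with the same class-wide margin and constants of the same form. That paper also gives an offline lower bound of order $\log(1/\eps)$. \citet{wu25} and \citet{whw26} bound KL-regularized regret, which is a different criterion.

\paragraph{Margins and bounded regret.}
Exponential rates under a hard margin at the truth are known in classification \citep{kb05,at07} and in offline reinforcement learning \citep{hku21}. The step from a deviation bound to a margin-dependent regret bound in Theorem~\ref{thm:analytic} follows \citet{at07}. Bounded regret for a margin exponent $\alpha>1$ is known in parametric bandits with covariates \citep{gz09,bbk21}. We add the exact integrability threshold, a converse for each truth, and the extension to singular nonlinear models under adaptive preference sampling.

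\paragraph{Characterizations of greedy learning.}
\citet{sxz25} and \citet{kbv26} characterize when a greedy learner avoids being trapped at an uninformative action. Here the tilt keeps the reward identifiable, and the obstacle is instead the mass of nearly tied contexts. \citet{hx25} classify the universal rates of empirical risk minimization for binary classification. Arbitrarily slow rates appear there too.

\paragraph{Techniques.}
Fractional moments of likelihood ratios, peeling and chaining are standard tools for maximum likelihood \citep{ws95}. Controlling an analytic family through the ideal of its coefficients is an established idea \citep{fy97}. The division with bounds that we use goes back to Cartan \citep[Chapter~II]{gr65}, and we prove the version we need. Lemma~\ref{lem:geometry} is close in spirit to the normal forms that \citet{watanabe} obtains by resolution of singularities, and to the local entropy bounds of \citet{gvh14} for mixtures. Theorem~\ref{thm:offline} combines the testing theorem of \citet{chernoff} with a covering argument.

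\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

\subsection{Analytic reward families}\label{app:examples}

Let $\zeta(x,a)$ be a measurable embedding, continuous in $a$, with values in a compact set $Z\subset\R^k$. Let $F$ be real analytic near $\Theta\times Z$, with $\Theta$ compact. Then $F$ extends holomorphically to a complex neighborhood of $\Theta\times Z$. This neighborhood contains $\overline\Omega\times Z$ for some bounded open $\Omega\supset\Theta$, and $F$ is bounded on that compact set. Integration against $\pi_0(\cdot\mid x)$ preserves boundedness and holomorphy. So the centered versions of $F(\theta,\zeta(x,a))$ satisfy \ref{C3}. The networks listed in Section~\ref{sec:results} are compositions of real-analytic maps and have this form.

\subsection{Basic technical lemmas}

\begin{lemma}[Deleting a null set]\label{lem:null}
Assume \ref{C1}. After deleting a null set of contexts, every section of every $R\in\cF$ is continuous and centered, and $\|R-R'\|_\infty=\|R-R'\|_{L^\infty(\mu)}$ for all $R,R'\in\cF$. The gap $\Delta$ is measurable.
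\end{lemma}

\begin{proof}
Take a countable dense subset of $\cF$. Outside one null set of contexts, its members have continuous centered sections, and each pair of them satisfies $|R-R'|(x,\cdot)\le\|R-R'\|_{L^\infty(\mu)}$ almost everywhere under $\pi_0(\cdot\mid x)$. Nonempty relatively open subsets of $S_x$ have positive measure, so by continuity the inequality holds on all of $S_x$. These properties pass to uniform limits. For the same reason, $\{\Delta<c\}=\{x:\pi_0(\{a:0<g(x,a)<c\}\mid x)>0\}$, which is measurable.
\end{proof}

We delete this null set from now on. Let $\mathcal H_t$ be the history through round $t$, and let
\[
W_t(R)=\sum_{s=1}^t\big(\ell_s(\Rs)-\ell_s(R)\big)
\]
be the log-likelihood ratio. Since $\Rs\in\cF$ and log-sum-exp is $1$-Lipschitz in the maximum norm,
\begin{equation}\label{eq:W}
W_t(\hR_t)\ge0,\qquad |W_t(R)-W_t(R')|\le2t\|R-R'\|_\infty .
\end{equation}
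The loss $g(x,a_R(x))$ is at most $2\|R-\Rs\|_\infty$, and it is either zero or at least $\Delta(x)$. Hence
\begin{equation}\label{eq:plugin}
g(x,a_R(x))\le2\|R-\Rs\|_\infty\,\mathbf 1\{\|R-\Rs\|_\infty\ge\Delta(x)/2\}.
\end{equation}
On a fixed slate, let $\Var_{P_U}(h)$ be the variance of $h(x,a_k)$ when $k\sim P_U(\cdot\mid x,\mathbf a)$. With $h=R-\Rs$, Taylor's formula for $s\mapsto\log\sum_ke^{(\Rs+sh)(x,a_k)}$ gives
\begin{equation}\label{eq:taylor}
\KL(P_{\Rs}\|P_R)=\int_0^1(1-s)\Var_{P_{\Rs+sh}}(h)\,ds\le\tfrac12\|h\|_\infty^2 .
\end{equation}

\begin{lemma}[Variance within a random slate]\label{lem:variance}
Fix $x$ and bounded measurable $U,h$ on $S_x$ with $\sup U-\inf U\le D$. Put $v=\min\{e^{U-\inf U},K\}$, so that $1\le v\le e^D$. For a distribution $\pi$ on $S_x$, let $Q_\pi=\min_{c\in\R}\int v\,(h-c)^2d\pi$. Then
\[
\tfrac14e^{-D}Q_\pi\le\EE_{\mathbf A\sim\pi^{\otimes K}}\Var_{P_U}(h)\le Q_\pi .
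\]
\end{lemma}

\begin{proof}
Write $v_k=v(A_k)$, $h_k=h(A_k)$ and $p_k=P_U(k\mid x,\mathbf A)$. The weights $e^{U-\inf U}$ lie in $[1,e^D]$ and $p_k\le1$, so
\[
e^{-D}v_k/K\le p_k\le v_k/K .
\]
Since $\Var_{P_U}(h)=\min_c\sum_kp_k(h_k-c)^2$, the upper bound follows by using the minimizer in $Q_\pi$. Also
\[
\Var_{P_U}(h)\ge\frac{e^{-D}}K\min_c\sum_kv_k(h_k-c)^2
=\frac{e^{-D}}K\cdot\frac{\sum_{j<k}v_jv_k(h_j-h_k)^2}{\sum_lv_l}.
\]
Let $\bar v=\int v\,d\pi\ge1$. Jensen's inequality and $v\le K$ give
\[
\EE\Big[\frac1{\sum_lv_l}\,\Big|\,A_1,A_2\Big]\ge\frac1{2K+(K-2)\bar v}\ge\frac1{(3K-2)\bar v}.
\]
Expanding the square gives $\EE[v_1v_2(h_1-h_2)^2]=2\bar vQ_\pi$. Summing over the $\binom K2$ pairs, we obtain
\[
\EE\Var_{P_U}(h)\ge e^{-D}\frac{K-1}{3K-2}Q_\pi\ge\tfrac14e^{-D}Q_\pi.\qedhere
\]
\end{proof}

\begin{lemma}[Rejecting a fixed reward]\label{lem:reject}
Let $R\in\cF$ satisfy $\cE_\pi(R)\ge\delta$ for every admissible $\pi$. Then
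\[
\PP\big(W_t(R)\ge-\delta t/4\big)\le e^{-\delta t/(8(1+D))}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=1/(2+2D)$ and $\varphi(y)=e^y-1-y$. We claim that $\varphi(\lambda y)\le\frac\lambda2\varphi(y)$ for $y\ge-2D$. For $y\ge0$, the power series gives $\varphi(\lambda y)\le\lambda^2\varphi(y)$. For $y=-u$ with $0\le u\le2D$,
\[
\varphi(-\lambda u)\le\frac{\lambda^2u^2}2\le\frac\lambda2\cdot\frac{u^2}{2+u}\le\frac\lambda2\varphi(-u),
\]
where the last step is the inequality $e^{-u}\ge(2-u)/(2+u)$.

On a slate, put $p=P_{\Rs}$, $q=P_R$ and $y_k=\log(q_k/p_k)\ge-2D$. Then $\sum_kp_k\varphi(y_k)=-\sum_kp_ky_k=\KL(p\|q)$, so
\[
\sum_kp_ke^{\lambda y_k}=1-\lambda\KL(p\|q)+\sum_kp_k\varphi(\lambda y_k)\le1-\tfrac\lambda2\KL(p\|q).
\]
Averaging over the context and slate gives $\EE[e^{\lambda(W_s(R)-W_{s-1}(R))}\mid\mathcal H_{s-1}]\le e^{-\lambda\delta/2}$. Hence $\EE e^{\lambda W_t(R)}\le e^{-\lambda\delta t/2}$, and Markov's inequality finishes the proof.
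\end{proof}

\subsection{Proofs for compact classes}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
The upper bound is \eqref{eq:taylor}. The density of $\pi^{\otimes K}$ with respect to $\pi_0^{\otimes K}$ is at least $e^{-K\eta D}$, so $\cE_\pi\ge e^{-K\eta D}\cE_{\pi_0}$, as in \citet{kang26a}.

For the other bounds, fix $x$ and $s\in[0,1]$, and let $h=R-\Rs$ and $U=\Rs+sh$. As a convex combination of $\Rs$ and $R$, the function $U$ has range at most $D$. Admissibility gives $Q_\pi\ge e^{-\eta D}Q_{\pi_0}$, so Lemma~\ref{lem:variance} yields
\begin{equation}\label{eq:var}
\EE_{\pi^{\otimes K}}\Var_{P_U}(h)\ge\tfrac14e^{-(1+\eta)D}Q_{\pi_0}
\ge\tfrac14e^{-(1+\eta)D}\max\Big\{\EE_{\pi_0^{\otimes K}}\Var_{P_U}(h),\ \int h^2d\pi_0\Big\}.
\end{equation}
The last entry uses $v\ge1$ and the centering of $h$. Multiply by $1-s$, integrate over $s$ and $x$, and apply \eqref{eq:taylor}.
\end{proof}

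\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\Delta\ge\Delta_0>0$ almost surely. By \eqref{eq:plugin}, every $R\in\cF$ with $\cG(R)>0$ lies in the compact set $\{R\in\cF:\|R-\Rs\|_\infty\ge\Delta_0/2\}$. On this set $\|R-\Rs\|_2$ is continuous, and it is positive by Lemma~\ref{lem:null}. So it is bounded away from zero. Lemma~\ref{lem:transfer} with $\pi=\pi_0$ gives $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Let $\delta=\gamma/\kappa$ and cover $\cF$ by $N$ balls of radius $\delta/16$. In each ball that contains a reward of $\cF$ with positive regret, choose one such reward $R_j$. If $\cG(\hR_t)>0$, then $\|\hR_t-R_j\|_\infty\le\delta/8$ for some $j$, and \eqref{eq:W} gives $W_t(R_j)\ge-\delta t/4$. By Lemma~\ref{lem:transfer}, $\cE_\pi(R_j)\ge\delta$ for all admissible $\pi$. Lemma~\ref{lem:reject} and a union bound give $\PP(\cG(\hR_t)>0)\le Ne^{-ct}$ with $c=\delta/(8(1+D))$. Since $\cG\le D$,
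\[
\Regret(\infty)\le D+D\int_0^\infty\min\{1,Ne^{-ct}\}\,dt=D+D\,\frac{1+\log N}c.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $d_0$ be uniform on $\{1,\dots,m\}$ and $\pi_0$ uniform on $\{-1,1\}$. By the Gilbert--Varshamov bound, there is $\Sigma\subset\{-1,1\}^m$ with $|\Sigma|\ge e^{m/8}$ and pairwise Hamming distances at least $m/4$. Let $\cF$ consist of $R_\sigma(x,a)=D\sigma_xa/2$ for $\sigma\in\Sigma$. Conditions \ref{C1}--\ref{C3} hold. Every $R\ne\Rs$ has $\cG(R)\ge D/4$ and $\|R-\Rs\|_2^2\ge D^2/4$. Lemma~\ref{lem:transfer} with $\eta=0$ gives $\gamma\ge e^{-D}D^2/32$, and Theorem~\ref{thm:compact} gives the upper bound.

For $s\ge2$, at each context $\pi_s$ gives one of the two responses mass at most $e^{-\eta D}$. For $h=R-\Rs$, take $c$ in the definition of $Q_{\pi_s}$ to be the value of $h$ at the other response. This gives $Q_{\pi_s}\le4D^2e^{D-\eta D}$. By Lemma~\ref{lem:variance} and \eqref{eq:taylor}, $\cE_{\pi_s}(R)\le2D^2e^{D-\eta D}$. Also $\cE_{\pi_1}(R)\le D^2/2$.

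The learner is the same function of the history under every truth. By the chain rule, the KL divergence between the laws of $\mathcal H_t$ under any two truths is at most $I_t=D^2/2+2tD^2e^{D-\eta D}$. Fano's inequality gives
\[
\frac1{|\cF|}\sum_{\Rs\in\cF}\PP_{\Rs}(\hR_t\ne\Rs)\ge1-\frac{I_t+\log2}{m/8}\ge\frac12
\]
whenever $m\ge32(D^2/2+\log2)$ and $1\le t\le t_\star\coloneqq me^{\eta D}/(64D^2e^D)$. The regret averaged over truths is therefore at least $D\lfloor t_\star\rfloor/8$. This is at least $Dt_\star/16$ once $m\ge64D^2e^D$.
\end{proof}

\subsection{Proofs for analytic classes}

Let $\mathcal O$ be the ring of germs of holomorphic functions at a point $\theta_0\in\Omega$, and let $\mathfrak m$ be its maximal ideal. We use two classical facts. The ring $\mathcal O$ is Noetherian \citep[Chapter~II]{gr65}. By Krull's intersection theorem, every ideal $\mathfrak I$ therefore equals $\bigcap_n(\mathfrak I+\mathfrak m^n)$. Let $H^\infty(\Omega)$ be the Banach space of bounded holomorphic functions on $\Omega$.

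\begin{lemma}[Division with bounds]\label{lem:division}
Let the germs of $f_1,\dots,f_k\in H^\infty(\Omega)$ generate the ideal $\mathfrak I\subset\mathcal O$. There are an open polydisc $P\subset\Omega$ centered at $\theta_0$ and a constant $C$ with the following property. Every $f\in H^\infty(\Omega)$ with germ in $\mathfrak I$ can be written on $P$ as $\sum_jq_jf_j$, with $q_j$ holomorphic and $\sup_P|q_j|\le C\sup_\Omega|f|$.
\end{lemma}

\begin{proof}
Let $V$ be the space of such $f$. Membership in $\mathfrak I+\mathfrak m^n$ is a linear condition on finitely many Taylor coefficients, and these are continuous on $H^\infty(\Omega)$. So $V$ is closed, and hence a Banach space.

For large $n$, let $V_n$ consist of the $f\in V$ that have a representation on the polydisc of radius $1/n$ with $|q_j|\le n$. Each $V_n$ is convex and symmetric, and is closed by Montel's theorem. Their union is $V$. By Baire's theorem some $V_n$ has an interior point, and so contains a ball around zero. Rescaling proves the claim.
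\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Write $h_\theta=R_\theta-\Rs$. Below, $C$ denotes constants that do not depend on $\psi$, $\theta$, $\theta'$, $r$ or $\eps$. For real $\psi\in L^2(\mu)$, the function $f_\psi(\theta)=\int\psi h_\theta\,d\mu$ is holomorphic on $\Omega$ and bounded by $C\|\psi\|_{L^1(\mu)}$.

Fix $\theta_0\in\Theta$, and let $\mathfrak I$ be the ideal generated by the germs of all the $f_\psi$. Since $\mathcal O$ is Noetherian, finitely many of them, $f_j=f_{\psi_j}$ for $j\le k$, generate $\mathfrak I$. Put $\mathbf f=(f_1,\dots,f_k)$. It is real on $\Theta$, and by Cauchy--Schwarz
\begin{equation}\label{eq:fsmall}
|\mathbf f(\theta)|\le C\|h_\theta\|_2\qquad(\theta\in\Theta).
\end{equation}

By Lemma~\ref{lem:division}, on one polydisc $P$ every $f_\psi$ with $\|\psi\|_{L^1(\mu)}\le1$ equals $\sum_jq_jf_j$ with $|q_j|\le C$. By Cauchy's estimates, the $q_j$ are $C$-Lipschitz on the concentric polydisc $P'$ of half the radius. For $\theta,\theta'\in P'\cap\Theta$ we have $|f_\psi(\theta)|\le C|\mathbf f(\theta)|$ and
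\[
f_\psi(\theta)-f_\psi(\theta')=\sum_jq_j(\theta)\big(f_j(\theta)-f_j(\theta')\big)+\sum_j\big(q_j(\theta)-q_j(\theta')\big)f_j(\theta').
\]
Take the supremum over these $\psi$. Duality between $L^1$ and $L^\infty$, the density of $L^2$ in $L^1$, and Lemma~\ref{lem:null} give
\begin{align}
\|h_\theta\|_\infty&\le C|\mathbf f(\theta)|,\label{eq:supf}\\
\|R_\theta-R_{\theta'}\|_\infty&\le C\big(|\mathbf f(\theta)-\mathbf f(\theta')|+|\mathbf f(\theta')|\,|\theta-\theta'|\big).\label{eq:lipf}
\end{align}
Inequalities \eqref{eq:fsmall} and \eqref{eq:supf} prove (i) on $P'\cap\Theta$.

Now restrict to $\theta\in P'\cap\Theta$ with $\|h_\theta\|_\infty\le r$. By \eqref{eq:fsmall}, the points $w(\theta)=(\theta,\mathbf f(\theta)/r)$ lie in a ball of $\R^{d+k}$ whose radius does not depend on $r$. By \eqref{eq:lipf},
\[
\|R_\theta-R_{\theta'}\|_\infty\le Cr\,|w(\theta)-w(\theta')| .
\]
Cutting this ball into $(C/\eps)^{d+k}$ sufficiently small cubes proves (ii) on $P'\cap\Theta$. Finitely many polydiscs $P'$ cover the compact set $\Theta$, which proves the lemma.
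\end{proof}

We use Dudley's inequality in the following form \citep[Theorem~8.1.6]{vershynin}. Let $(M_w)$ be a process with continuous paths on a totally bounded metric space $(V,\rho)$. Suppose that $\PP(|M_w-M_{w'}|>y)\le2\exp(-y^2/(L\rho(w,w'))^2)$ for all $y>0$ and $w\ne w'$. Then, for an absolute constant $C$ and every $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{w,w'}|M_w-M_{w'}|\le CL\Big(\int_0^{\operatorname{diam}V}\sqrt{\log\cN(V,s)}\,ds+u\operatorname{diam}V\Big).
\]

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Consider the shell $\mathcal S_r=\{R\in\cF:r/2<\|R-\Rs\|_\infty\le r\}$, and set $\eps=e^{-(1+\eta)D}/(256C_0^2)$. By Lemmas~\ref{lem:transfer} and~\ref{lem:geometry}(i), $\cE_\pi\ge8\eps r^2$ on $\mathcal S_r$ for every admissible $\pi$. Split $\mathcal S_r$ into at most $(C_0/\eps)^{m_0}$ nonempty pieces of diameter at most $\eps r$. Fix a piece $V$ and a point $R_V\in V$. Lemma~\ref{lem:reject} gives
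\begin{equation}\label{eq:center}
\PP\big(W_t(R_V)\ge-2\eps r^2t\big)\le e^{-\eps r^2t/(1+D)}.
\end{equation}

We next control the variation of $W_t$ over $V$, starting with its drift. On a slate, the gradient of $\KL(P_{\Rs}\|P_R)$ in the vector of scores is $P_R-P_{\Rs}$. By Pinsker's inequality and \eqref{eq:taylor}, its $\ell_1$ norm is at most $r$ whenever $\|R-\Rs\|_\infty\le r$. Integrating along a segment gives
\begin{equation}\label{eq:drift}
|\cE_\pi(R)-\cE_\pi(R_V)|\le\eps r^2\qquad(R\in V).
\end{equation}

For each $R$, the process $M_t(R)=W_t(R)+\sum_{s\le t}\cE_{\pi_s}(R)$ is a martingale. The increments of $M_t(R)-M_t(R')$ are bounded by $4\|R-R'\|_\infty$. By Azuma's inequality, Dudley's bound applies with $L=\sqrt{32t}$. By Lemma~\ref{lem:geometry}(ii) and Jensen's inequality, the entropy integral of $V$ is at most
\[
\int_0^{\eps r}\sqrt{m_0\log(C_0r/s)}\,ds\le\eps r\sqrt H,\qquad H=m_0\log(eC_0/\eps).
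\]
So, for an absolute constant $C_1$,
\begin{equation}\label{eq:chain}
\PP\Big(\sup_{R\in V}|M_t(R)-M_t(R_V)|>\eps r^2t\Big)
\le2\exp\Big(-\big(r\sqrt t/C_1-\sqrt H\big)_+^2\Big)\le2e^He^{-r^2t/(2C_1^2)}.
\end{equation}

If $\hR_t\in V$, then $W_t(\hR_t)\ge0$ and \eqref{eq:drift} force one of the events in \eqref{eq:center} and \eqref{eq:chain}. There are at most $e^H$ pieces. With $C_2=\max\{1+D,2C_1^2\}$ and $A=3e^{2H}$, we obtain
\[
\PP(\hR_t\in\mathcal S_r)\le\min\{1,Ae^{-\eps r^2t/C_2}\}\le e^{1-r^2t/\Lambda}
\qquad\text{for any }\Lambda\ge C_2\eps^{-1}\log A .
\]
The second inequality uses $\min\{1,z\}\le z^{1/\log A}$. By the choice of $\eps$, we may take $\Lambda=C(1+\eta D)e^{\eta D}$.

Finally let $y=r^2t/\Lambda$. The claim is trivial for $y\le1$. For $y>1$, the shells $\mathcal S_{2^jr}$ with $j\ge1$ give
\[
\PP(\|\hR_t-\Rs\|_\infty>r)\le\sum_{j\ge1}e^{1-4^jy}\le e^{1-y}.
\]
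The bound is continuous in $r$, so it also holds with $\ge r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Let $Z_t=\|\hR_t-\Rs\|_\infty$. Lemma~\ref{lem:tail} gives $\EE Z_t^2\le\int_0^\infty\min\{1,e^{1-ty/\Lambda}\}\,dy=2\Lambda/t$. By \eqref{eq:plugin} and Cauchy--Schwarz, for each $x$,
\[
\EE\,g(x,a_{\hR_t}(x))\le2\sqrt{\EE Z_t^2\cdot\PP(Z_t\ge\Delta(x)/2)}\le5\sqrt{\Lambda/t}\,e^{-t\Delta(x)^2/(8\Lambda)}.
\]
Integrating over $x$ gives the first bound. The right side decreases in $t$, so its sum over $1\le t<T$ is at most its integral over $(0,T)$. That integral is at most $\min\{5\sqrt{8\pi}\,\Lambda/\Delta(x),\,10\sqrt{\Lambda T}\}$. Integrate over $x$ and add $\cG(\hR_0)\le D$.
\end{proof}

\subsection{Proofs of the necessity results}

The function $y\mapsto-y+u\sqrt y$ is strictly increasing on $[0,u^2/4]$. This gives the following fact for $u>0$:
\begin{equation}\label{eq:sqrt}
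\text{if }g(x,a_0)\le u^2/4,\text{ then each maximizer $a$ of }(\Rs+u\sqrt g)(x,\cdot)\text{ has }g(x,a)\ge g(x,a_0).
\end{equation}
All rewards constructed below have continuous sections, so their maxima over the compact sets $S_x$ are attained.

\begin{proof}[Proof of Theorem~\ref{thm:necessity}(a)]
We build rewards near $\Rs$ that have small positive regret and can overfit the labels for a long time.

\emph{The candidates.} Let $f$ be the centered version of $\sqrt g$. For $0<\eps\le1/2$ and measurable $\sigma:\cX\to\{-1,1\}$, put
\[
R_{\eps,\sigma}(x,a)=(1+\eps\sigma(x))\big(\Rs(x,a)+\eps^2f(x,a)\big).
\]
The positive factor does not affect the selector, so $\cG(R_{\eps,\sigma})=G_\eps$ does not depend on $\sigma$. The set $\{\Delta<\eps^4/4\}$ has positive probability, so \eqref{eq:sqrt} gives $G_\eps>0$. The ranges of $\Rs$ and of all these rewards are bounded by one number $D'$.

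\emph{Their likelihoods.} Define
\[
\xi_s=\Rs(X_s,A_{s,Y_s})-\sum_kP_{\Rs}(k\mid X_s,\mathbf A_s)\Rs(X_s,A_{s,k}).
\]
For $R=(1+\eps\sigma)\Rs$, direct calculation gives $\ell_s(\Rs)-\ell_s(R)=\eps\sigma(X_s)\xi_s-\KL(P_{\Rs}\|P_R)$, with the divergence taken on the observed slate. By \eqref{eq:W} and \eqref{eq:taylor}, there is a $C$ depending only on $\Rs$ such that
\begin{equation}\label{eq:overfit}
\eps\sum_{s\le t}\sigma(X_s)\xi_s-C\eps^2t\le W_t(R_{\eps,\sigma})\le C\eps t .
\end{equation}
The truth has nonconstant sections with positive probability, so $\|\Rs\|_2>0$. Apply \eqref{eq:var} with $U=h=\Rs$ and with $D'$ in place of $D$. Since $|\xi_s|\le D'$, this gives $c>0$ with
\[
\EE[|\xi_s|\mid\mathcal H_{s-1}]\ge\EE[\xi_s^2\mid\mathcal H_{s-1}]/D'\ge4c .
\]
By Azuma's inequality, there is $t_0$ such that $\PP(\sum_{s\le t}|\xi_s|\ge3ct)\ge3/4$ for $t\ge t_0$. The constants $c$ and $t_0$ work for every class formed from $\Rs$ and the candidates.

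\emph{The class.} Let $\eps_1=\min\{1/2,c/C\}$, $\eps_k=\eps_1^k$ and $b_k=\min_{j\le k}G_{\eps_j}>0$. Choose integers $t_0\le T_0<T_1<\cdots$ such that $\omega_t\le b_k/2$ for all $t>T_{k-1}$. Since $d_0$ is atomless, $\cX$ has a partition into $2T_k^2$ cells of equal mass. Let $\cF_k$ be the finite set of $R_{\eps_k,\sigma}$ with $\sigma$ constant on these cells, and let $\cF=\{\Rs\}\cup\bigcup_{k\ge1}\cF_k$. The finite sets $\cF_k$ converge uniformly to $\Rs$, so \ref{C1} holds.

\emph{The regret.} Let $T_{k-1}<t\le T_k$. With probability at least $1-\binom t2/(2T_k^2)\ge3/4$, the contexts $X_1,\dots,X_t$ fall in distinct cells of the $k$th partition. So with probability at least $1/2$, this holds together with $\sum_{s\le t}|\xi_s|\ge3ct$. On that event some $\sigma$ matches the signs of all the $\xi_s$. By \eqref{eq:overfit}, the corresponding member of $\cF_k$ has $W_t\ge2c\eps_kt$. In contrast, $\Rs$ and all members of $\cF_j$ with $j>k$ have $W_t\le C\eps_{k+1}t\le c\eps_kt$. Hence $\hR_t\in\cF_1\cup\dots\cup\cF_k$ on that event, and $\EE\,\cG(\hR_t)\ge b_k/2\ge\omega_t$.
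\end{proof}

\begin{lemma}[The fit fluctuates at scale $t^{-1/2}$]\label{lem:fluct}
For a linear class with interior truth, write $\hR_t=\Rs+\langle\hu_t,\phi\rangle$. There are $p>0$, $L\ge1$ and an integer $t_0\ge1$ such that, for every unit vector $\nu$ and $t\ge t_0$,
\[
\PP\big(\langle\nu,\hu_t\rangle>t^{-1/2},\ |\hu_t|\le Lt^{-1/2}\big)\ge p .
\]
\end{lemma}

\begin{proof}
Let $\PP_u$ be the law of $\mathcal H_t$ when the truth is $\Rs+\langle u,\phi\rangle$. The norms $|u|$, $\|\langle u,\phi\rangle\|_2$ and $\|\langle u,\phi\rangle\|_\infty$ on $\R^d$ are equivalent. So Lemma~\ref{lem:geometry}, and hence Lemma~\ref{lem:tail}, hold with the same constants for all truths in the class. There is thus an $L_0$ with $\PP_u(|\hu_t-u|<L_0/\sqrt t)\ge1/2$ for all $u\in U$ and $t\ge1$.

Take $u=(L_0+1)\nu/\sqrt t$, which lies in $U$ for all large $t$, and take $L=2L_0+1$. The event $E$ in the statement then has $\PP_u(E)\ge1/2$. By the chain rule and \eqref{eq:taylor}, $\KL(\PP_u\|\PP_0)\le\frac t2\|\langle u,\phi\rangle\|_\infty^2\le C$, uniformly in $t$ and $\nu$. Data processing gives $C\ge\PP_u(E)\log(1/\PP_0(E))-\log2$. Hence $\PP_0(E)\ge e^{-2C}/4$.
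\end{proof}

In the next two proofs, put $\rho_t(x)=\EE\,g(x,a_{\hR_t}(x))$. By Tonelli's theorem, $\Regret(\infty)=\int\sum_{t\ge0}\rho_t\,dd_0$.

\begin{proof}[Proof of Theorem~\ref{thm:necessity}(b)]
Let $f(x,a)=\mathbf 1\{g(x,a)>0\}$ when $\Delta(x)>0$, and $f(x,a)=\sqrt{g(x,a)}$ when $\Delta(x)=0$. In the first case $f=\min\{g/\Delta,1\}$, so all sections are continuous. They are nonconstant on $\{\Delta<\infty\}$, which has positive probability. Let $\phi$ be the centered version of $f$ and let $U=[-1,1]$. By Lemma~\ref{lem:fluct}, $\PP(\hu_t>t^{-1/2})\ge p$ for $t\ge t_0$.

Suppose that $0<\Delta(x)<\infty$ and $t_0\le t\le\Delta(x)^{-2}$. With probability at least $p$ we have $\hu_t>\Delta(x)$. Then some inferior response outranks all optimal ones, and the loss is at least $\Delta(x)$. Therefore
\begin{equation}\label{eq:context}
\sum_t\rho_t(x)\ge p\Delta(x)\big(\Delta(x)^{-2}-t_0\big)\ge p/\Delta(x)-pt_0D .
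\end{equation}

Suppose instead that $\Delta(x)=0$. Then $g(x,\cdot)$ takes arbitrarily small values $y>0$. For $t_0\le t\le1/(4y)$, fact \eqref{eq:sqrt} gives $\rho_t(x)\ge py$. So for every integer $t_1\ge t_0$ we have $\sum_{t\ge t_1}\rho_t(x)\ge p(1/4-t_1y)$. Letting $y\to0$ shows that every tail of the series is at least $p/4$, so the series diverges.

Thus $\sum_t\rho_t(x)\ge p/\Delta(x)-pt_0D$ for all $x$, trivially so when $\Delta(x)=\infty$. Integrating gives $\Regret(\infty)=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Fix a context with a unique best response. Write $z_a=\phi(x,a)-\phi(x,a_{\Rs}(x))$ and $g_a=g(x,a)$. The fit selects a maximizer of $\langle\hu_t,z_a\rangle-g_a$.

An inferior response $a$ is selected only if $|\hu_t||z_a|\ge g_a$. Lemma~\ref{lem:tail} and equivalence of norms give $\sum_{t\ge1}\PP(|\hu_t|\ge r)\le C/r^2$. So $\sum_{t\ge1}\rho_t(x)\le C|\cA|J(x)$, which proves sufficiency.

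Conversely, let $a$ attain $J(x)>0$, and apply Lemma~\ref{lem:fluct} with $\nu=z_a/|z_a|$. Let $t_0\le t\le|z_a|^2/(4g_a^2)$. On the event of that lemma, the selected response $b$ satisfies
\[
Lt^{-1/2}|z_b|\ge\langle\hu_t,z_b\rangle-g_b\ge\langle\hu_t,z_a\rangle-g_a\ge\tfrac12t^{-1/2}|z_a|>0 .
\]
So $b$ is inferior and $|z_b|\ge|z_a|/(2L)$. It follows that $g_b\ge|z_b|^2/J(x)\ge g_a/(4L^2)$. Summing over these $t$ gives $\sum_t\rho_t(x)\ge pJ(x)/(16L^2)-pt_0D$. Integrating proves necessity.
\end{proof}

\subsection{Proof of the offline result}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Fix a truth and $\eps>0$, and cover $\cF$ by $\cN(\cF,\eps)$ balls of radius $\eps$. Choose rewards $R_j$ with positive regret as in the proof of Theorem~\ref{thm:compact}. Each satisfies $\mathsf C(\Rs,R_j)\ge\mathsf C_\cF$. If $\cG(\hR_n)>0$, then $W_n(R_j)\ge-4\eps n$ for some $j$, by \eqref{eq:W}. The observations are i.i.d., so Markov's inequality for $e^{\lambda W_n(R_j)}$ with the optimal $\lambda\in[0,1]$ gives
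\[
\sup_{\Rs\in\cF}\EE_{\Rs}\,\cG_{\Rs}(\hR_n)\le D\,\cN(\cF,\eps)\,e^{-n(\mathsf C_\cF-4\eps)}.
\]
Letting $n\to\infty$ and then $\eps\to0$ shows that the $\liminf$ is at least $\mathsf C_\cF$.

For the converse, take $R,R'\in\cF$ with $\delta\coloneqq\Delta_{\min}\,d_0\{a_R\ne a_{R'}\}>0$. By \ref{C2}, the regrets of any selector under $R$ and under $R'$ sum to at least $\delta$. Given a learning rule, declare the truth to be $R$ if its output has regret below $\delta/2$ under $R$, and declare $R'$ otherwise. Under either truth, an error implies regret at least $\delta/2$. By the theorem of \citet{chernoff}, the two error probabilities of any test based on $n$ i.i.d.\ observations sum to at least $e^{-n\mathsf C(R,R')-o(n)}$. So the worst-case expected regret of the rule is at least $\frac\delta4e^{-n\mathsf C(R,R')-o(n)}$. Taking the infimum over pairs shows that the $\limsup$ is at most $\mathsf C_\cF$ for every rule, including offline RLHF.

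Finally, Theorem~\ref{thm:compact} with $\eta=0$ and the uniform bound $\gamma\ge\gamma_0>0$ of \citet[Lemmas~1 and~3]{kang26a} show that the limit is positive.
\end{proof}

\end{document}
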